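\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\vs}{\underline{s}}
\newcommand{\vsh}{\underline{\hat{s}}}
\newcommand{\vy}{\underline{y}}
\newcommand{\vz}{\underline{z}}
\newcommand{\ve}{\underline{e}}
\newcommand{\vw}{\underline{w}}
\newcommand{\vW}{\underline{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{A Short Proof of the Parameterized Gallager Bounds for General
Codes over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhuang, Liu and Ma used a parameterized form of Gallager's first
bounding technique (GFBT) to extend the sphere bound (SB), the
tangential bound (TB) and the tangential-sphere bound (TSB) to codes
that need not be geometrically uniform or of equal energy. We give a
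shorter proof of their results. Their optimality theorems follow from
one pointwise identity. Their three bounds follow from one inequality,
obtained by placing all pairs of codewords in a common coordinate
system before a Gallager region is chosen. The proof covers all finite
codes of length $n\ge2$ ($n\ge3$ for the TSB). For BPSK-modulated
binary linear codes of dimension at least two, it also gives the
conventional forms of the three bounds, and the equivalence of the SB
of Herzberg and Poltyrev with that of Kasami {\em et al.}, with no
differentiation or change of variables.
\end{abstract}

\section{Introduction}

The maximum-likelihood (ML) decoding error probability of a code over
the additive white Gaussian noise (AWGN) channel is seldom known
exactly, and the union bound on it is poor at low signal-to-noise
ratio (SNR). Gallager's first bounding technique
(GFBT)~\cite{Gallager63} applies the union bound only inside a chosen
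region and counts every outcome outside it as an error. A half-space
gives the tangential bound (TB) of Berlekamp~\cite{Berlekamp80}, a
ball gives the sphere bound (SB) of Herzberg and Poltyrev~\cite{HP94},
and a cone gives the tangential-sphere bound (TSB) of
Poltyrev~\cite{Poltyrev94}. See~\cite{Sason06} for a survey.

Ma, Liu and Bai~\cite{MLB12} rederived these bounds for binary linear
codes by conditioning on the boundaries of nested regions; the argument
for the SB reappears in~\cite{MLZ16}. Zhuang, Liu and Ma~\cite{ZLM13}
extended the method to general codes. They derive each bound
separately, optimize it for each transmitted codeword, and then
average by concavity. Their TSB takes two applications of the method,
one inside the other. Its conventional form is recovered through a
rescaled channel and a change of variables.

In this paper, we average first and optimize afterwards. Averaging
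leaves a single functional of the region, and each of the three bounds
is its minimum over a class of regions. The results and the layout are
as follows.

\begin{enumerate}
\item In Sec.~\ref{sec:gfbt}, one identity gives the parameterized
GFBT, its optimal parameter, and the condition under which that
parameter is independent of the SNR
\cite[Proposition~1, Theorems~1--3]{ZLM13}. We then prove one
inequality, Theorem~\ref{thm:main}, for all finite codes of length
$n\ge2$.
\item In Sec.~\ref{sec:bounds}, three substitutions in that inequality
give the SB, the TB and, for $n\ge3$, the TSB of
\cite[(26), (39), (55)]{ZLM13}. For binary linear codes of dimension at
least two, evaluating the same functional on the optimal region gives
the conventional formulas. Sec.~\ref{sec:concl} contains the
conclusions.
\end{enumerate}

The bounds are not new, and the ingredients have precedents.
Truncating a conditional union bound at one appears in the SB of Kasami
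{\em et al.}~\cite{Kasami93}, in the random-coding union
bound~\cite[Theorem~16]{PPV10}, and in~\cite{MLB12,ZLM13}. The radial
and tangential coordinates come from~\cite{Berlekamp80,Poltyrev94}, and
their use with unequal energies comes from~\cite{ZLM13}. For
equal-energy codes, Yousefi and Khandani~\cite{YK04} showed that a cone
is optimal among regions of revolution. An equivalence of two sphere
bounds for infinite constellations is proved
in~\cite[Theorem~6]{IZF13}. Our contribution is the shorter argument,
which relies on none of these results.

\section{The Parameterized Gallager's First Bounds}\label{sec:gfbt}

\subsection{General Codes}

A general code is a set of $M\ge2$ points of $\mathbb{R}^n$, where
$n\ge2$. A codeword $\vs$ is sent with probability $\Pr\{\vs\}$, and
$\vy=\vs+\vz$ is received, where $\vz\sim\mathcal{N}(0,\sigma^2I_n)$ is
independent of $\vs$. The decoder returns a codeword nearest to $\vy$,
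and $E$ is the event that it errs. For equiprobable codewords this is
ML decoding. We allow any distribution $\Pr\{\vs\}$, so that a point
mass gives bounds on $\Pr\{E|\vs\}$.

The {\em axis} of $\vs$ is $\ve=-\vs/\|\vs\|$, or any fixed unit vector
if $\vs=0$. The {\em type} of an ordered pair of distinct codewords
$(\vs,\vsh)$ is $(\delta,\theta)$, where $\delta=\|\vsh-\vs\|$ and
$\theta\in[0,\pi]$ is the angle between $\vsh-\vs$ and $\ve$.

\begin{definition}
The spectra of the code are
\begin{equation}
B_{\delta,\theta}=\sum_{\vs}\Pr\{\vs\}\,
\#\{\vsh\ne\vs:(\vs,\vsh)\text{ has type }(\delta,\theta)\},
\qquad A_\delta=\sum_\theta B_{\delta,\theta}.
\end{equation}
\end{definition}

Here $\{A_\delta\}$ is the Euclidean distance spectrum. If no codeword
is zero, then
\begin{equation}\label{eq:cos}
\cos\theta=\frac{\|\vs\|^2+\delta^2-\|\vsh\|^2}{2\|\vs\|\delta}.
\end{equation}
In that case $\{B_{\delta,\theta}\}$ is obtained by merging terms of
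the triangle Euclidean distance spectrum of~\cite{ZLM13}, which counts
pairs by $(\|\vs\|,\|\vsh\|,\delta)$. The TB and TSB of~\cite{ZLM13}
use (\ref{eq:cos}) to define $\theta$, so they are defined only in
that case.

An error requires $\|\vy-\vsh\|\le\|\vy-\vs\|$ for some $\vsh\ne\vs$.
Expanding the squares, this pair-wise error event is
\begin{equation}\label{eq:pair}
\langle\vz,\vsh-\vs\rangle\ge\delta^2/2.
\end{equation}

\subsection{GFBT with Parameters}

Let $T$ be a random variable or vector, called the parameter, and let
$f\ge0$ be a measurable function. Write $\Ex[X;D]$ for the expectation
of $X$ times the indicator of $D$. For a measurable set $\mathcal{A}$
of parameter values, put
\begin{equation}\label{eq:U}
U(\mathcal{A})=\Ex[f(T);T\in\mathcal{A}]+\Pr\{T\notin\mathcal{A}\}.
\end{equation}
Let $\mathcal{I}_0=\{t:f(t)<1\}$, and let $\triangle$ denote symmetric
difference.

\begin{theorem}\label{thm:id}
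For every measurable $\mathcal{A}$,
\begin{equation}\label{eq:id}
U(\mathcal{A})=\Ex\min\{f(T),1\}
+\Ex\big[\,|f(T)-1|\,;\,T\in\mathcal{A}\triangle\mathcal{I}_0\big].
\end{equation}
Hence $\min_{\mathcal{A}}U(\mathcal{A})=U(\mathcal{I}_0)
=\Ex\min\{f(T),1\}$. If $\Pr\{E|T\}\le f(T)$ almost surely, this
minimum is an upper bound on $\Pr\{E\}$.
\end{theorem}

\begin{IEEEproof}
The quantity averaged in (\ref{eq:U}) is the larger of $f(T)$ and $1$
when $T\in\mathcal{A}\triangle\mathcal{I}_0$, and the smaller
otherwise. This gives (\ref{eq:id}). For the last claim, take
expectations in $\Pr\{E|T\}\le\min\{f(T),1\}$.
\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Let $T$ have a density $g$ on an interval $\mathcal{I}$, with positive
mass on every non-degenerate subinterval. Let $f$ be continuous and
non-decreasing on $\mathcal{I}$, and at most one somewhere. Let $r_1$
be $\sup\mathcal{I}$ (possibly $+\infty$) if $f<1$ throughout
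$\mathcal{I}$, and any solution of $f(r)=1$ otherwise. Then $r=r_1$
minimizes $U(\{t\le r\})$, the minimum is $\Ex\min\{f(T),1\}$, and no
other $r\in\mathcal{I}$ with $f(r)\ne1$ attains it. The solution is
unique if $f$ increases strictly, on some interval, from below one to
above one.
\end{corollary}

\begin{IEEEproof}
The intermediate value theorem gives the existence of $r_1$, and
monotonicity gives the last claim. We have $f\le1$ to the left of $r_1$
and $f\ge1$ to its right. So for $\mathcal{A}=\{t\le r\}$ the last term
of (\ref{eq:id}) is the integral of $|f-1|g$ between $r$ and $r_1$. It
vanishes if $r=r_1$. By continuity it is positive if $r\ne r_1$ and
$f(r)\ne1$.
\end{IEEEproof}

\begin{corollary}\label{cor:snr}
If $f$ does not depend on $\sigma$, neither does the optimal set
$\mathcal{I}_0$ nor, in the setting of Corollary~\ref{cor:opt}, the
optimal parameter $r_1$. This applies when $\vs$ is fixed, $T$ is a
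fixed function of $\vy$, the vector $\vy$ is conditionally uniform on
each level set of $T$, and $f$ is the conditional union bound
\[
f(t)=\sum_{\vsh\ne\vs}\Pr\{\|\vy-\vsh\|\le\|\vy-\vs\|\mid T=t\}.
\]
If, moreover, the summands have the form $p_2(t,\|\vsh-\vs\|)$ for a
given function $p_2$, then $\mathcal{I}_0$ and $r_1$ are determined by
the distance spectrum seen from $\vs$.
\end{corollary}

\begin{IEEEproof}
Both $\mathcal{I}_0$ and $r_1$ are defined by $f$ alone. Under
uniformity, each summand is the fraction of a fixed level set that lies
in a fixed half-space.
\end{IEEEproof}

To recover \cite[Proposition~1, Theorems~1--3]{ZLM13}, fix $\vs$ and
let $T$ be the index $r$ of the nested region $\mathcal{R}(r)$ whose
boundary contains $\vy$.\footnote{The proof of
\cite[Theorem~1]{ZLM13} also takes $\mathcal{I}$ to be an interval and
uses the positivity of the mass. Positivity is automatic for properly
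nested regions whose boundaries partition $\mathbb{R}^n$. For $a<c<b$
in $\mathcal{I}$, the set $\{a<T<b\}$ is the interior of
$\mathcal{R}(b)$ minus the closure of $\mathcal{R}(a)$. It is open and
contains $\partial\mathcal{R}(c)\ne\emptyset$, so it has positive
Gaussian measure.}

\subsection{General Framework}

Let $\vW=(W_1,\dots,W_n)\sim\mathcal{N}(0,\sigma^2I_n)$ and
$V=\|(W_2,\dots,W_n)\|$. To each type we attach the half-space
\begin{equation}\label{eq:H}
H_{\delta,\theta}=\{\vw\in\mathbb{R}^n:
w_1\cos\theta+w_2\sin\theta\ge\delta/2\}.
\end{equation}
To each measurable region $\mathcal{R}\subseteq\mathbb{R}^n$ we attach
the number
\begin{equation}\label{eq:G}
G(\mathcal{R})=\sum_{\delta,\theta}B_{\delta,\theta}
\Pr\{\vW\in H_{\delta,\theta}\cap\mathcal{R}\}
+\Pr\{\vW\notin\mathcal{R}\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $T=\tau(W_1,V)$, where $\tau$ is measurable and may be
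vector-valued, and let
\begin{equation}\label{eq:f}
f(t)=\sum_{\delta,\theta}B_{\delta,\theta}
\Pr\{\vW\in H_{\delta,\theta}\mid T=t\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\Pr\{E\}\le\min_{\mathcal{A}}G(\{T\in\mathcal{A}\})
=G(\{f(T)<1\})=\Ex\min\{f(T),1\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\mathcal{A}$ and a transmitted codeword $\vs$ with axis $\ve$. Put
$X=\langle\vz,\ve\rangle$ and $T'=\tau(X,\|\vz-X\ve\|)$. Note that
$T'$ involves no other codeword.

For a pair $(\vs,\vsh)$ of type $(\delta,\theta)$, write
$\vsh-\vs=\delta(\ve\cos\theta+\ve'\sin\theta)$ with a unit vector
$\ve'\perp\ve$. In an orthonormal basis beginning with $\ve,\ve'$, the
coordinates of $\vz$ have the law of $\vW$. In these coordinates $T'$
becomes $T$, and the event (\ref{eq:pair}) becomes
$H_{\delta,\theta}$. Applying the union bound only on
$\{T'\in\mathcal{A}\}$ therefore gives
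\[
\Pr\{E|\vs\}\le\sum_{\vsh\ne\vs}
\Pr\{\vW\in H_{\delta,\theta},\,T\in\mathcal{A}\}
+\Pr\{T\notin\mathcal{A}\},
\]
where each summand uses the type of its own pair. The average of the
right side over $\vs$ is $G(\{T\in\mathcal{A}\})$. By conditioning on
$T$, this equals $U(\mathcal{A})$ for the function (\ref{eq:f}). Now
apply (\ref{eq:id}).
\end{IEEEproof}

{\bf Remark.} The proof is unchanged if, for each $\vs$, the spectra
count only a subset of competitors whose pair-wise error events still
cover $E$. This permits expurgated spectra, such as those used for
trellis codes in~\cite[Sec.~IV]{ZLM13}.

\section{Upper Bounds for General Codes}\label{sec:bounds}

We apply Theorem~\ref{thm:main} with $T=\|\vW\|$, $T=W_1$ and
$T=(W_1,V)$. Each time, the last member of (\ref{eq:main}) is the bound
of~\cite{ZLM13}. For binary linear codes, the member before it is the
conventional bound.

Let $\varphi$ be the $\mathcal{N}(0,\sigma^2)$ density and $Q$ the
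standard Gaussian tail function. We use two standard facts about an
$\mathcal{N}(0,\sigma^2I_m)$ vector. First, its norm has the density
\[
g_m(r)=\frac{2r^{m-1}e^{-r^2/(2\sigma^2)}}
{2^{m/2}\sigma^m\Gamma(m/2)},\qquad r>0,
\]
whose distribution function we call $F_m$. Second, its direction is
uniform and independent of its norm. Thus, for $m\ge2$ and given that
the norm is $r$, the component along any fixed unit vector is at least
$b$ with probability $C_m(b/r)$, where
\[
C_m(u)=\frac{\Gamma(\frac m2)}{\sqrt{\pi}\,\Gamma(\frac{m-1}{2})}
\int_0^{\arccos u}\sin^{m-2}\phi\dd\phi,\qquad |u|\le1,
\]
is the relative area of a spherical cap. We set $C_m(u)=0$ for $u>1$
and $C_m(u)=1$ for $u<-1$. The function $C_m$ is continuous, decreases
strictly on $[-1,1]$, and satisfies $C_m(-u)=1-C_m(u)$.

In the reductions, the code is the image in $\{\pm1\}^n$, under binary
phase shift keying (BPSK), of a binary linear code of dimension
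$k\ge2$. We write $A_d$ for its number of words of Hamming weight
$d\ge1$. From every codeword there are then $A_d$ pairs with
$\delta=2\sqrt d$ and $\cos\theta=\sqrt{d/n}$, and
$\sum_dA_d=2^k-1\ge3$.

\subsection{The Parameterized Sphere Bound}

\subsubsection{The Bound}
Take $T=\|\vW\|=(W_1^2+V^2)^{1/2}$. The linear form in (\ref{eq:H}) is
the component of $\vw$ along a unit vector, so the conditional
probability in (\ref{eq:f}) is $C_n(\delta/(2r))$ at $T=r$. Hence
\begin{equation}\label{eq:SB}
\Pr\{E\}\le P_{\rm SB}=\int_0^\infty
\min\Big\{\sum_\delta A_\delta C_n\Big(\frac{\delta}{2r}\Big),1\Big\}
g_n(r)\dd r.
\end{equation}
This is \cite[(26)]{ZLM13}.

\subsubsection{Reduction to Binary Linear Codes}
Here $f(r)=\sum_dA_dC_n(\sqrt d/r)$. This continuous function is zero
at first and then increases strictly, with limit at least $3/2$. So
$f(r)=1$ has a unique solution $r_1$, independent of $\sigma$, and the
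optimal region is the ball of radius $r_1$. To evaluate $G$ on a ball,
condition each term of (\ref{eq:G}) on the component $t$ of $\vW$
normal to its half-space. Then (\ref{eq:main}) gives
\begin{equation}\label{eq:HP}
P_{\rm SB}=\min_{r>0}\Big\{\sum_{d<r^2}A_d\int_{\sqrt d}^{r}
\varphi(t)F_{n-1}\big(\sqrt{r^2-t^2}\big)\dd t+1-F_n(r)\Big\},
\end{equation}
with the minimum at $r_1$. The right side is the SB of Herzberg and
Poltyrev, while (\ref{eq:SB}) is the SB of Kasami {\em et al.} as
recorded in~\cite[(31)]{ZLM13}. The two are therefore equal.

\subsection{The Parameterized Tangential Bound}

\subsubsection{The Bound}
We have $H_{\delta,\theta}=\{w_2\ge\beta_{\delta,\theta}(w_1)\}$, where
\[
\beta_{\delta,\theta}(x)=\frac{\delta-2x\cos\theta}{2\sin\theta}.
\]
If $\sin\theta=0$, read this as $+\infty$ when the numerator is
positive and as $-\infty$ otherwise. Take $T=W_1$. Since $W_2$ is
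independent of $W_1$,
\begin{equation}\label{eq:TB}
\Pr\{E\}\le P_{\rm TB}=\int_{-\infty}^\infty
\min\Big\{\sum_{\delta,\theta}B_{\delta,\theta}\,
Q\Big(\frac{\beta_{\delta,\theta}(x)}{\sigma}\Big),1\Big\}
\varphi(x)\dd x.
\end{equation}
This is \cite[(39)]{ZLM13}.

\subsubsection{Reduction to Binary Linear Codes}
For a weight $d<n$, the threshold is
\begin{equation}\label{eq:beta}
\beta_d(x)=\Big(1-\frac{x}{\sqrt n}\Big)\sqrt{\frac{nd}{n-d}}.
\end{equation}
For $d=n$, the half-space is $\{w_1\ge\sqrt n\}$. Put
$L=\frac12\sum_{d<n}A_d$. Then $L\ge1$, with equality exactly when
$k=2$ and the code contains the all-one word.

For $x\ge\sqrt n$, no threshold is positive, so $f(x)\ge3/2$. On
$x<\sqrt n$, the function $f(x)=\sum_{d<n}A_dQ(\beta_d(x)/\sigma)$ is
continuous and strictly increasing, with limits $0$ and $L$. The
optimal region is thus $\{w_1<x^*\}$, where $x^*$ is the unique
solution of $f(x)=1$ if $L>1$, and $x^*=\sqrt n$ if $L=1$. Evaluating
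$G$ there gives Berlekamp's bound,
\begin{equation}
P_{\rm TB}=\sum_{d<n}A_d\int_{-\infty}^{x^*}
Q\Big(\frac{\beta_d(x)}{\sigma}\Big)\varphi(x)\dd x
+Q\Big(\frac{x^*}{\sigma}\Big).
\end{equation}

\subsection{The Parameterized Tangential-Sphere Bound}

\subsubsection{The Bound}
Let $n\ge3$ and take $T=(W_1,V)$. Given $T=(x,v)$, the vector
$(W_2,\dots,W_n)$ is uniform on the sphere of radius $v$ in
$\mathbb{R}^{n-1}$. Hence
\begin{equation}\label{eq:TSB}
\Pr\{E\}\le P_{\rm TSB}=\int_{-\infty}^\infty\!\int_0^\infty
\min\Big\{\sum_{\delta,\theta}B_{\delta,\theta}\,
C_{n-1}\Big(\frac{\beta_{\delta,\theta}(x)}{v}\Big),1\Big\}
g_{n-1}(v)\varphi(x)\dd v\dd x.
\end{equation}
This is \cite[(55)]{ZLM13}. The four cases of \cite[(47)]{ZLM13} are
the values of $C_{n-1}$ on four ranges. The additional truncation in
\cite[(55)]{ZLM13} has no effect, because the inner integral there is
at most one.

\subsubsection{Reduction to Binary Linear Codes}
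As for the TB, $f(x,v)\ge3/2$ when $x\ge\sqrt n$. When $x<\sqrt n$,
(\ref{eq:beta}) gives
\[
f(x,v)=h\Big(\frac{v}{1-x/\sqrt n}\Big),\qquad
h(r)=\sum_{d<n}A_dC_{n-1}\Big(\frac{\beta_d(0)}{r}\Big).
\]
The continuous function $h$ is zero at first and then increases
strictly, with limit $L$. Let $r_1$ be the unique solution of $h(r)=1$
if $L>1$, and let $r_1=+\infty$ if $L=1$.\footnote{In~\cite{ZLM13},
$r_1$ is taken to be finite whenever $k\ge2$. This fails when $L=1$,
as for the code $\{000,100,011,111\}$. The cone then opens into a
half-space, and (\ref{eq:cone}) holds with $F_m(+\infty)=1$.} With
$\rho(x)=r_1(1-x/\sqrt n)$, the optimal region is the half-cone
$\{x<\sqrt n,\ v<\rho(x)\}$, which does not depend on $\sigma$. We
evaluate $G$ there by conditioning on $W_1=x$ and, in the pair-wise
terms, on $W_2=t$:
\begin{align}
P_{\rm TSB}=\int_{-\infty}^{\sqrt n}\Big[
&\sum_{d<n:\ \beta_d(0)<r_1}A_d\int_{\beta_d(x)}^{\rho(x)}
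\varphi(t)F_{n-2}\big(\sqrt{\rho(x)^2-t^2}\big)\dd t\nonumber\\
&+1-F_{n-1}(\rho(x))\Big]\varphi(x)\dd x
+Q\Big(\frac{\sqrt n}{\sigma}\Big).\label{eq:cone}
\end{align}
This is Poltyrev's TSB, including the last term, which was supplied
in~\cite[Appendix~A]{Sason00}. The equation $h(r)=1$ is his
optimization equation. For the integrand and this equation,
compare~\cite[(19), (21)]{TSS07}.

{\bf Remark.} By (\ref{eq:main}), $P_{\rm TSB}$ is the minimum of $G$
over all measurable regions of revolution about the first axis. These
include the optimal regions for the SB and the TB. Also
$G(\mathbb{R}^n)$ is the union bound, and $\mathbb{R}^n$ is admissible
for every $T$. Thus every general code with $n\ge3$ satisfies
\[
P_{\rm TSB}\le\min\{P_{\rm SB},P_{\rm TB}\},\qquad
\max\{P_{\rm SB},P_{\rm TB}\}\le
\sum_\delta A_\delta Q\Big(\frac{\delta}{2\sigma}\Big).
\]
For comparisons of this kind with equal-energy codes,
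see~\cite{Sason06,YK04}.

\section{Conclusions}\label{sec:concl}

The parameterized SB, TB and TSB of~\cite{ZLM13} are the minima of the
one functional (\ref{eq:G}) over the regions described by $\|\vW\|$, by
$W_1$ and by $(W_1,V)$, respectively. Their proof needs one use of
Gaussian rotation invariance, one union bound, and the identity
(\ref{eq:id}). For binary linear codes of dimension at least two, the
optimal regions are a ball, a half-space and a (possibly degenerate)
half-cone. The parameterized and conventional formulas agree because
they are two evaluations of the same number.

\begin{thebibliography}{99}

\bibitem{Gallager63}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA:
MIT Press, 1963.

\bibitem{Berlekamp80}
E.~R. Berlekamp, ``The technology of error-correcting codes,''
\emph{Proc. IEEE}, vol.~68, pp. 564--593, May 1980.

\bibitem{HP94}
H.~Herzberg and G.~Poltyrev, ``Techniques of bounding the probability
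of decoding error for block coded modulation structures,'' \emph{IEEE
Trans. Inf. Theory}, vol.~40, pp. 903--911, May 1994.

\bibitem{Poltyrev94}
G.~Poltyrev, ``Bounds on the decoding error probability of binary
linear codes via their spectra,'' \emph{IEEE Trans. Inf. Theory},
vol.~40, pp. 1284--1292, July 1994.

\bibitem{Sason06}
I.~Sason and S.~Shamai, ``Performance analysis of linear codes under
maximum-likelihood decoding: A tutorial,'' \emph{Found. Trends Commun.
Inf. Theory}, vol.~3, no. 1--2, pp. 1--225, 2006.

\bibitem{MLB12}
X.~Ma, J.~Liu, and B.~Bai, ``On parameterized Gallager's first bounds
for binary linear codes over AWGN channels,'' arXiv:1202.0592, 2012.

\bibitem{MLZ16}
X.~Ma, J.~Liu, and S.~Zhao, ``A new simulation approach to performance
evaluation of binary linear codes in the extremely low error rate
region,'' arXiv:1610.06712, 2016.

\bibitem{ZLM13}
Q.~Zhuang, J.~Liu, and X.~Ma, ``Upper bounds on the ML decoding error
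probability of general codes over AWGN channels,'' arXiv:1308.3303,
2013.

\bibitem{Kasami93}
T.~Kasami, T.~Fujiwara, T.~Takata, and S.~Lin, ``Evaluation of the
block error probability of block modulation codes by the
maximum-likelihood decoding for an AWGN channel,'' in \emph{Proc. IEEE
Int. Symp. Inf. Theory}, Jan. 1993, p.~68.

\bibitem{PPV10}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the
finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
pp. 2307--2359, May 2010.

\bibitem{YK04}
S.~Yousefi and A.~K. Khandani, ``Generalized tangential sphere bound on
the ML decoding error probability of linear binary block codes in AWGN
interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~50,
pp. 2810--2815, Nov. 2004.

\bibitem{IZF13}
A.~Ingber, R.~Zamir, and M.~Feder, ``Finite dimensional infinite
constellations,'' arXiv:1103.0171, 2011.

\bibitem{Sason00}
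I.~Sason and S.~Shamai, ``Improved upper bounds on the ML decoding
error probability of parallel and serial concatenated turbo codes via
their ensemble distance spectrum,'' \emph{IEEE Trans. Inf. Theory},
vol.~46, pp. 24--47, Jan. 2000.

\bibitem{TSS07}
M.~Twitto, I.~Sason, and S.~Shamai, ``Tightened upper bounds on the ML
decoding error probability of binary linear block codes,''
arXiv:cs/0607003, 2006.

\end{thebibliography}
\end{document}
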